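\documentclass[aps]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\str}{\operatorname{str}}
\newcommand{\sdet}{\operatorname{sdet}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\ve}{\varepsilon}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1.}\ }
\newcommand{\pf}{\par\smallskip\noindent{\it Proof.}\ }
\newcommand{\epf}{\hfill$\square$\par\medskip}

\begin{document}
\title{A short derivation of the level correlations of the
chiral power-law $\sigma$ model on a finite lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Garc\'{\i}a-Garc\'{\i}a and Takahashi obtained the density of states (DoS)
and the two-level correlation function (TLCF) of a chiral power-law random
banded matrix (chRBM) from a nonlinear $\sigma$ model.
We derive their formulas without parametrizing the zero mode and without
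nonstandard saddle points. Two ordinary group integrals turn the generating
function into a superposition of Bessel functions, after which only Gaussian
integrals about one minimum are needed.
The formulas are proved with error terms for a fixed number of sites, large
conductance $g$, and energies up to any fixed multiple of the Thouless energy.
The $\sigma$ model is shown to be the limit of a chRBM with many orbitals per
site. Its use for the one-orbital matrix remains an approximation.
At the critical exponent $\alpha=1$, the continuum limit of the formulas agrees
with the generalized chiral random matrix model in both the Kravtsov-Mirlin and
the Andreev-Altshuler domain.
\end{abstract}
\maketitle

\section{Introduction}

Near zero energy, the levels of a weakly disordered system with chiral symmetry
follow chiral random matrix theory \cite{VZ} when the dimensionless conductance
$g$ is infinite. Corrections at finite $g$ are usually studied in two domains
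of the energy $z$, measured on the scale of the level spacing.
For $z\ll g$ one follows Kravtsov and Mirlin (KM) \cite{KM} and perturbs around
the zero mode of the $\sigma$ model. For $z\gg1$ one follows Andreev and
Altshuler (AA) \cite{AA}, who obtained the oscillating terms from additional
saddle points.

Garc\'{\i}a-Garc\'{\i}a and Takahashi (GT) \cite{GT} treated the chiral version
of the banded ensemble of Ref.~\cite{prbm}, whose entries decay as
$|i-j|^{-\alpha}$. Their main result consists of four formulas, the DoS and the
TLCF in each domain for $1/2<\alpha\le3/2$, and of the agreement of these
formulas at $\alpha=1$ with the solvable model of Ref.~\cite{GV}.
They integrate the zero mode in explicit polar coordinates. For the TLCF they
rely on Takahashi's calculation with $8\times8$ supermatrices \cite{T}, which
builds on Refs.~\cite{MI,TI}. We know of no shorter derivation in the
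literature.

Our aim is to replace these calculations by three observations.
First, the generating function depends on the energies only through Bessel
functions. It is therefore enough to expand it at imaginary energies, where one
minimum of the action dominates. Second, in the KM domain the nonzero modes act
as a random dilation of the spectrum. Third, in the AA domain the whole TLCF
comes from one cross ratio of spectral determinants.

The ingredients have a history. The group integrals are those of
Refs.~\cite{BK,FS}, and Fyodorov and Strahov \cite{FS} used them to solve the
ensemble without spatial structure. Fixing the field at one site and
integrating over ordinary groups appears in Ref.~\cite{S}, and the many-orbital
limit is modeled on Ref.~\cite{SS}, both for nonchiral matrices. The separation
of modes in Lemma 3 goes back to Refs.~\cite{GL,KM}, and the renormalized level
spacing to Ref.~\cite{T}. That a Weyl symmetry relates oscillating to smooth
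terms is a known principle, see Ref.~\cite{Weyl}. Here it reduces to the
evenness of $I_0$.

We state the scope at the outset. GT pass from their matrix to the $\sigma$
model by a saddle-point approximation, and then expand formally in the
continuum. We prove their formulas for this $\sigma$ model on a ring of $n$
sites, with $n$ arbitrary but fixed and $z=O(g)$, and we obtain the model
exactly from a matrix with many orbitals per site. We do not control the
approximation for one orbital, and our errors are not uniform in $n$. Neither
point is addressed rigorously in Ref.~\cite{GT}.

Section \ref{model} introduces the matrix and derives the $\sigma$ model.
The four formulas are stated and proved in Sec.~\ref{level}.
Section \ref{crit} deals with $\alpha=1$.

\section{The chiral RBM with many orbitals}
\label{model}

Fix $n\ge2$ and $1/2<\alpha\le3/2$. Let $L$ be the symmetric $n\times n$ matrix
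with zero row sums and $-L_{ij}\propto\sum_{l\in\mathbb Z}|i-j+ln|^{-2\alpha}$
for $i\neq j$. We normalize it so that its eigenvalues are
\begin{equation}
 \ve_q=(2\pi)^{2\alpha-1}\frac{E(2\pi q/n)}{E(2\pi/n)},\qquad
 E(\theta)=\sum_{r\ge1}\frac{1-\cos r\theta}{r^{2\alpha}},\qquad
 -\frac n2<q\le\frac n2 .
\end{equation}
Thus $\ve_q\to(2\pi|q|)^{2\alpha-1}$ as $n\to\infty$. Each site carries $N$
orbitals, and
\begin{equation}
 \mathcal H=\begin{pmatrix}0&C\\ C^\dag&0\end{pmatrix},\qquad
 S=1-\frac{gL}{2nN}.
\end{equation}
The $nN\times nN$ matrix $C$ has independent centered complex Gaussian entries.
An entry joining sites $i$ and $j$ has variance $4n^2NS_{ij}$. We let
$N\to\infty$ at fixed $g$. In these units the bare level spacing at the origin
is $\Delta=\pi$.

For $k=1,2$ flavors and ``masses'' $x_j,y_j$ with $\mathrm{Re}\,x_j>0$, put
\begin{equation}
 Z(M)=\lim_{N\to\infty}\Bigl\langle\prod_{j=1}^k
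 \frac{\det(y_j-i\mathcal H)}{\det(x_j-i\mathcal H)}\Bigr\rangle,\qquad
 M=\diag(y_1,\dots,y_k\,|\,x_1,\dots,x_k).
\end{equation}
Flavor $j$ drops out when $y_j=x_j$. For $k=2$ let
$Z_c=Z-Z(y_1|x_1)Z(y_2|x_2)$. The Green functions are $G(m)=\partial_yZ$ and
$G_c(m_1,m_2)=\partial_{y_1}\partial_{y_2}Z_c$, taken at $y=x=m$. For positive
energies $z$ and $z_1\ne z_2$, the DoS and the connected TLCF are
\begin{equation}
 \rho_1(z)=\frac12\sum_\pm G(\pm iz+0),\qquad
 \rho_2(z_1,z_2)=\frac14\sum_{\pm,\pm}G_c(\pm iz_1+0,\pm iz_2+0).
 \label{rho}
\end{equation}

\subsection{Supersymmetric nonlinear $\sigma$ model}

We use $\str=\tr_F-\tr_B$ and $\sdet=\exp\str\ln$, so that $\str1=0$.
The symbol $\int dU$ denotes the flat Berezin integral over $(k|k)$
supermatrices with unitary Fermi block $u$ and positive definite Bose block $P$.
The form $dU$ is invariant under left and right multiplication and under
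inversion. We quote the exponential case of the superbosonization formula
\cite[Eq.~(1.10)]{LSZ}. With a normalization of $dU$ independent of $N$,
\begin{equation}
 (\sdet Y)^N=\int dU\,(\sdet U)^{-N}e^{\str UY}
 \label{sb}
\end{equation}
whenever $N\ge k$ and the Bose block of $Y$ has positive definite Hermitian
part.

\head{Lemma 1}
{\it With $W=n^{-1}\sum_iU_i$ and $\tilde W=n^{-1}\sum_iU_i^{-1}$,}
\begin{equation}
 Z(M)=\int\prod_idU_i\;e^{-F+\frac12\str M(W+\tilde W)},\qquad
 F=\frac g{2n}\sum_{i,j}L_{ij}\str U_iU_j^{-1}.
 \label{sigma}
\end{equation}

\pf Write the determinants as a Gaussian integral over supervectors $\phi_r$
and $\chi_s$, attached to the rows and columns of $C$. The average over $C$
gives the weight
\[
 \exp\Bigl[-\sum_r\bar\phi_rM\phi_r-\sum_s\bar\chi_sM\chi_s
 -\sum_{r,s}\langle|C_{rs}|^2\rangle(\bar\phi_r\chi_s)(\bar\chi_s\phi_r)\Bigr].
\]
The $\phi$ integral yields the $N$th power of one superdeterminant per site.
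Divide its argument by $2n$, which does not change it, and apply
Eq.~(\ref{sb}). The $\chi$ integral is then Gaussian, and the average at finite
$N$ equals
\[
 \int\prod_idU_i\;e^{\frac12\str MW}\prod_j
 \sdet\Bigl[1+\frac{U_j^{-1}\bigl(M-g\sum_iL_{ji}U_i\bigr)}{2nN}\Bigr]^N .
\]
The integrand tends to that of Eq.~(\ref{sigma}).

To dominate it, note that $S_{ij}\ge0$ for large $N$. The $j$th Bose
determinant therefore has modulus at least $\det(1-c/N+c'P_j^{-1}/N)$, with
$c'>0$. For $N\ge N_0$ its power $-N$ is
$O(\det(1+c'P_j^{-1}/N_0)^{-N_0})$. The Fermi factors are bounded, the
Grassmann expansion contributes factors bounded by polynomials in the
$\|P_i^{\pm1}\|$ uniformly in $N$, and $e^{\frac12\str MW}$ controls large
$P_i$. With $N_0$ large, dominated convergence applies, locally uniformly in
$M$.\epf

Equation (\ref{sigma}) is the lattice form of the model from which GT compute
the correlation functions, that is, their action without the double-trace term.
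In the eigenbasis of their $\Sigma_x$, the field $Q$ has off-diagonal blocks
$U$ and $U^{-1}$. Their coupling $b$ is given by $g=n^{2-2\alpha}/b$.

For a single site, $\mathcal H$ belongs to the chiral Gaussian unitary
ensemble, and the same proof gives
\begin{equation}
 Z_0(M)=\int dU\,e^{\str A},\qquad A=\tfrac12(MU+U^{-1}M).
\end{equation}
Its correlation functions are known \cite{VZ} to be $\rho_1^{(0)}(z)=K(z,z)$
and $\rho_2^{(0)}=-K^2$, where
\begin{equation}
 K(z_1,z_2)=\pi\sqrt{z_1z_2}\int_0^1tJ_0(tz_1)J_0(tz_2)\,dt
 =\pi\sqrt{z_1z_2}\,
 \frac{z_1J_1(z_1)J_0(z_2)-z_2J_0(z_1)J_1(z_2)}{z_1^2-z_2^2}.
 \label{K}
\end{equation}

\section{Level correlation functions}
\label{level}

\subsection{Statement of the results}

Define
\begin{equation}
 a=\sum_{q\ne0}\frac1{\ve_q^2},\qquad
 \cD(z)=\prod_{q\ne0}\Bigl(1+\frac{z^2}{g^2\ve_q^2}\Bigr)^{-1/2},\qquad
 \ell(\omega)=\frac{\omega}{\cD(\omega/2)},\qquad \gamma=\frac{\ell'}{\ell}.
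\end{equation}
We write $z_\pm=z_1\pm z_2$, $\ell_\pm=\ell(z_\pm)$,
$\gamma_\pm=\gamma(z_\pm)$, $\ell_j=\ell(2z_j)$ and
$\vartheta=z_1\partial_{z_1}+z_2\partial_{z_2}$.

\head{Theorem}
{\it Fix $n$, $\alpha$ and $R>1$. There is $w=1+O(g^{-2})$ such that the
following holds when energies are unfolded with $\tilde\Delta=\Delta/w$, that
is, when $Z(M)$ is replaced by $Z(M/w)$. As $g\to\infty$, uniformly for
$1/R\le z\le Rg$ and $1/R\le z_1<z_2\le Rg$, one has the KM formulas
\begin{align}
 \rho_1&=\Bigl[1+\frac a{8g^2}\bigl(2z\partial_z+z^2\partial_z^2\bigr)\Bigr]
 \rho_1^{(0)}(z)+O\Bigl(\frac{z^2}{g^3}\Bigr),\label{km1}\\
 \rho_2&=-\Bigl\{\Bigl[1+\frac a{8g^2}(\vartheta+\vartheta^2)\Bigr]
 K(z_1,z_2)\Bigr\}^2+O\Bigl(\frac{(z_2/g)^3}{1+z_-^2}\Bigr),\label{km2}
\end{align}
and the AA formulas}
\begin{align}
 \rho_1&=\rho_1^{(0)}(z)-\frac{\cos2z}{2z}\bigl(\cD(z)-1\bigr)+O(g^{-2}),
 \label{aa1}\\
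 \rho_2&=\frac{\gamma_+'+\gamma_-'}2
 +\frac{\sin2z_1}{\ell_1}(\gamma_++\gamma_-)
 +\frac{\sin2z_2}{\ell_2}(\gamma_+-\gamma_-)\nonumber\\
 &\quad+\frac{\ell_+^2-\ell_-^2}{2\ell_1\ell_2}
 \Bigl(\frac{\cos2z_-}{\ell_-^2}-\frac{\cos2z_+}{\ell_+^2}\Bigr)
 +O\Bigl(\frac1{z_1(1+z_-^2)}\Bigr).\label{aa2}
\end{align}

Equations (\ref{km1}) and (\ref{km2}) are the KM formulas of GT. Since
$\rho_1^{(0)}=1-\frac{\cos2z}{2z}+\frac{1-\sin2z}{8z^2}+O(z^{-3})$, keeping the
leading smooth and the leading oscillating correction in Eq.~(\ref{aa1}) gives
their expression $1-\frac{\cos 2z}{2z}\cD+\frac1{8z^2}$.
Equation (\ref{aa2}) becomes their TLCF, term by term, on inserting
$z_\mp^2=z_\pm^2\mp4z_1z_2$ and
\begin{equation}
 \gamma_\pm=\frac1{z_\pm}+\mathrm{Im}\sum_{q\ne0}\Pi_\pm,\qquad
 \gamma_\pm'=-\frac1{z_\pm^2}+\mathrm{Re}\sum_{q\ne0}\Pi_\pm^2,\qquad
 \Pi_\pm=\frac1{2g\ve_q-iz_\pm}.
 \label{dict}
\end{equation}
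For $\alpha>3/4$, the quantities $a$ and $\cD$ tend to those of GT as
$n\to\infty$, because $\ve_q\ge c|q|^{\min(1,2\alpha-1)}$. For $\alpha\le3/4$
the infinite sum defining $a$ diverges, so a cutoff is needed in any case.

\subsection{Integration of the zero mode}

Put $V(y)=y_1^2-y_2^2$ for $k=2$ and $V=1$ for $k=1$. For positive diagonal
matrices $x,y,\lambda,\mu$ and Haar measures, one has \cite{BK} and
\cite[Eqs.~(5), (8)]{FS}
\begin{equation}
\begin{split}
 \int_{U(k)^2}du\,du'\,
 e^{\frac12\tr y(u\lambda u'+u'^\dag\lambda u^\dag)}
 &=\mathrm{const}\,\frac{\det I_0(y_i\lambda_j)}{V(y)V(\lambda)},\\
 \int_{Gl(k,\mathbb C)}dT\,
 e^{-\frac12\tr x(T\mu T^\dag+T^{\dag-1}\mu T^{-1})}
 &=\mathrm{const}\,\frac{\det K_0(x_i\mu_j)}{V(x)V(\mu)}.
\end{split}
\label{group}
\end{equation}

\head{Lemma 2}
{\it There is a linear functional $\cM$, independent of the masses and acting
on smooth functions of $\lambda_j^2\in[0,1]$ and $\mu_j^2\in[1,\infty)$, such
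that
\begin{equation}
 V(y)V(x)Z(M)=\cM\Bigl[\prod_jI_0(y_j\lambda_j)K_0(x_j\mu_j)\Bigr].
 \label{mix}
\end{equation}
In the variables $v=(g(\lambda_j^2-1),g(\mu_j^2-1))$ it has an asymptotic
expansion $\cM[f]\sim\sum_{p\ge p_0}g^{-p}\cM_p[f]$, with $p_0\in\mathbb Z$ and
$\cM_p$ independent of $g$. The expansion is uniform over functions $f(v)$
whose derivatives obey given polynomial bounds.}

\pf The maps $U_i\to\diag(u,T)\,U_i\,\diag(u',T^\dag)$ preserve $F$, the
measure and the domain. Use them to fix $u_1=P_1=1$, and integrate over
$u,u',T$. The mass term involves only the diagonal blocks of $W$ and
$\tilde W$. Hence Eq.~(\ref{group}) applies, with $\lambda_j^2$ and $\mu_j^2$
the eigenvalues of $W_F\tilde W_F$ and $W_B\tilde W_B$. Nilpotent parts are
allowed, since both sides are analytic in these blocks. This proves
Eq.~(\ref{mix}), where $\cM[f]$ is a constant times the remaining integral of
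$e^{-F}\hat f$. Here $\hat f$ is $f$ antisymmetrized in $\lambda$ and in $\mu$
and divided by $V(\lambda)V(\mu)$. Numerically, $\lambda_j\le1$ because $W_F$
is an average of unitaries, and $\mu_j\ge1$ by the arithmetic-harmonic mean
inequality.

A smooth even function is a smooth function of the square of its argument. So
$\hat f$ is smooth in the traces and discriminants of the two matrices. The
Grassmann integrals therefore only differentiate it finitely often and multiply
it by polynomials in $g$, $u_i^{\pm1}$ and $P_i^{\pm1}$. The numerical part of
the action is
\[
 F=\frac g{2n}\sum_{i\ne j}|L_{ij}|
 \bigl(\tr P_iP_j^{-1}-\mathrm{Re}\tr u_iu_j^{-1}\bigr).
\]
With $u_1=P_1=1$ it is proper and has a single, nondegenerate zero at
$u_i=P_i=1$. Also $|v|\le\mathrm{const}\,F$, as one sees by taking the traces
of $W_F\tilde W_F$ and $W_B\tilde W_B$. Laplace's method gives the
expansion.\epf

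For instance, one site and one flavor give
$\cM[f]=(\partial_\lambda-\partial_\mu)f|_{\lambda=\mu=1}$, and hence
$Z_0=yI_1(y)K_0(x)+xI_0(y)K_1(x)$.

Let $g\to\infty$. We call a flavor {\it light} if its masses are fixed, and
{\it heavy} if they are fixed nonzero multiples of $g$. For heavy flavors we
insert in Eq.~(\ref{mix}) the Hankel expansions
\[
 K_0(x)\sim\sqrt{\frac\pi{2x}}\,e^{-x}\Bigl(1-\frac1{8x}+\cdots\Bigr),\qquad
 I_0(y)\sim\sum_{s=\pm1}\frac{e^{sy}}{\sqrt{2\pi sy}}
 \Bigl(1+\frac1{8sy}+\cdots\Bigr).
\]
For positive $y$ only $s=1$ is present, and for imaginary $y$ both signs are.
The region $|v|>g/2$ contributes less than any power of $1/g$. Moreover
$e^{y(\lambda-1)}=\exp[(y/g)v/(1+\lambda)]$ is bounded for
$\mathrm{Re}\,y\ge0$, and similarly for $e^{-x(\mu-1)}$. For $V(x)V(y)\ne0$,
Lemma 2 thus gives
\begin{equation}
 Z\sim\sum_s\exp\Bigl[\sum_{j\ \rm heavy}(s_jy_j-x_j)\Bigr]
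 \sum_pg^{-p}\,c_p\Bigl(\frac{sy}g,\frac xg;\ \text{light masses}\Bigr),
 \label{cont}
\end{equation}
which may be differentiated termwise. The functions $c_p$ are the same for all
$s$. They are analytic for masses in the right half-plane and smooth up to the
imaginary axis, away from zero. {\it They are therefore determined by positive
masses.}

\subsection{Positive masses}

Let $\Lambda(\omega)=\omega\prod_{q\ne0}\bigl(1+\omega/(2g\ve_q)\bigr)$. Denote
the entries of $M$ by $m_a$, and put $\sigma_a=1$ for a Fermi and
$\sigma_a=-1$ for a Bose index.

\head{Lemma 3}
{\it Let the masses be positive.

(a) If $M_l$ and $M_h$ are the light and the heavy part of $M$, then
\[
 Z(M)=Z_0(M_l)\,e^{\str M_h}\bigl[\cA+o(1)\bigr],\qquad
 \cA=\prod_{a,b\ \rm heavy}\Lambda(m_a+m_b)^{-\sigma_a\sigma_b/2}.
\]

(b) If all flavors are light, then, for some $w=1+\mathrm{const}/g^2$,}
\begin{equation}
 Z(M/w)=\Bigl(1+\frac a{8g^2}\partial_\kappa^2\Bigr)Z_0(\kappa M)
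 \Big|_{\kappa=1}+O(g^{-3}).
 \label{dil}
\end{equation}

\pf The part of the exponent in Eq.~(\ref{sigma}) proportional to $g$ is
numerically maximal exactly when all $U_i$ equal one matrix $\diag(U,1)$, with
$U$ acting on the light flavors. Outside a neighborhood of this set the
contribution is exponentially small. Inside it put
\[
 U_i=\diag(U,1)\,e^{i\xi_i},\qquad \xi_i=\sum_q\xi_qe_q(i).
\]
The $e_q$ are real eigenvectors of $L$, orthonormal for $n^{-1}\sum_i$, and the
light-light block of $\xi_{q=0}$ is omitted. By invariance the measure is $dU$
times a measure in $\xi$. The domain of $\xi$ depends on the Bose block $P$ of
$U$ only through conjugation by $P^{1/2}$, which preserves that measure and the
part of the exponent proportional to $g$. Rescale $\xi$ by $g^{-1/2}$, with
unit Berezinian. Taylor remainders are then bounded by polynomials times
$\exp[-c|\xi|^2-c\tr(P+P^{-1})]$, so we may expand under the integral. A
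prefactor independent of $M$ is fixed by $Z=1$ at $y=x$.

(a) To leading order the exponent is
\[
 \tfrac12\str M_l(U+U^{-1})+\str M_h-\tfrac12\sum_q\str(g\ve_q+M_h)\xi_q^2 .
\]
The entry $(a,b)$ of $\xi_q$ has coefficient $g\ve_q+(m_a+m_b)/2$, where light
masses count as zero. In the Gaussian integral, entries with a light index
cancel in Bose-Fermi pairs. The others give $\cA$.

(b) The mass term is $\frac12\str(MUW_++U^{-1}MW_-)$, where
\[
 W_\pm=\frac1n\sum_ie^{\pm i\xi_i}=1-\frac12\sum_{q\ne0}\xi_q^2+O(\xi^3).
\]
Let $[\,\cdot\,]$ be the expansion in $1/g$ of the average over $\xi$ with
weight $e^{-F}$. It is invariant under conjugation and, by the symmetry
$U_i\to U_i^{-1}$, under $\xi\to-\xi$. Hence $[W_\pm]=w$ is a scalar. It is the
same for $k=1$ and $k=2$, since a flavor can drop out. To leading order, Wick's
rule and $\str1=0$ give
\[
 [\str A\xi_q^2]=\frac{\str A\,\str1}{g\ve_q}=0,\qquad
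 [(\str A\xi_q^2)^2]=\frac{(\str A)^2+\str A^2\,\str1}{g^2\ve_q^2}
 =\frac{(\str A)^2}{g^2\ve_q^2}.
\]
So $w=1+O(g^{-2})$, and we truncate it at this order. Expanding in $W_\pm-w$,
\[
 Z(M)=\int dU\,e^{w\str A}\Bigl(1+\frac a{8g^2}(\str A)^2\Bigr)+O(g^{-3}).
\]
This is Eq.~(\ref{dil}).\epf

From now on $Z(M)$ stands for $Z(M/w)$. This changes neither part (a) nor the
form of the expansion (\ref{cont}).

\subsection{Results at the origin}
\label{origin}

\head{KM domain}
Let all flavors be light. By Eq.~(\ref{cont}), Eq.~(\ref{dil}) also holds at
imaginary masses. The function $Z_0(\kappa M)$ generates the dilated kernel
\[
 K_{ij}=\kappa K(\kappa z_i,\kappa z_j)
 =\pi\sqrt{z_iz_j}\int_0^\kappa tJ_0(tz_i)J_0(tz_j)\,dt .
\]
Let $\beta=a/(8g^2)$, and let dots denote $\partial_\kappa$ at $\kappa=1$. Up
to $O(g^{-3})$ we have $\rho_1(z_1)=K_{11}+\beta\ddot K_{11}$ and
\[
 \rho_2=(1+\beta\partial_\kappa^2)(K_{11}K_{22}-K_{12}^2)
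 -\rho_1(z_1)\rho_1(z_2)
 =-(K_{12}+\beta\ddot K_{12})^2+2\beta(\dot K_{11}\dot K_{22}-\dot K_{12}^2).
\]
The last term vanishes because $\dot K$ has rank one. Since
$\ddot K_{12}=(\vartheta+\vartheta^2)K$, this proves Eqs.~(\ref{km1}) and
(\ref{km2}) at fixed energies.

\head{AA domain}
Let all flavors be heavy, with imaginary masses. By Eq.~(\ref{cont}) and
Lemma 3(a), the leading term of $Z$ is
$\sum_se^{\sum_j(s_jy_j-x_j)}\cA(sy,x)$. Explicitly,
\begin{equation}
 \cA(y,x)=X\prod_j\frac{\Lambda(x_j+y_j)}{\sqrt{\Lambda(2x_j)\Lambda(2y_j)}},
 \qquad
 X=\frac{\Lambda(y_1+x_2)\Lambda(y_2+x_1)}{\Lambda(y_1+y_2)\Lambda(x_1+x_2)},
\end{equation}
with $X=1$ for $k=1$ and the principal root of each linear factor. For $Z_c$,
replace $X$ by $X-1$.

The functions $Z-e^{y-x}$ (for $k=1$) and $Z_c$ vanish at $y_j=x_j$. So does
each coefficient of their expansions (\ref{cont}), because the exponentials
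have generically distinct frequencies. Every $\partial_{y_j}$ must therefore
act on a coefficient, and it produces a factor $1/g$. The higher terms thus
contribute $O(g^{-2})$ to $G$ and $O(g^{-3})$ to $G_c$.

It remains to differentiate the leading term. For $s_j=1$ the factor that
vanishes at $y_j=x_j$ is $X-1$, and for $s_j=-1$ it is $\Lambda(x_j-y_j)$. With
$\psi=\Lambda'/\Lambda$ and $\Omega_j=-e^{-2m_j}/|\Lambda(2m_j)|$, we get
$G(m_j)=1+\Omega_j+O(g^{-2})$ and
\begin{align}
 G_c={}&-\psi'(m_1+m_2)
 +\Omega_1[\psi(m_2+m_1)-\psi(m_2-m_1)]
 +\Omega_2[\psi(m_1+m_2)-\psi(m_1-m_2)]\nonumber\\
 &+\Omega_1\Omega_2
 \Bigl(\frac{|\Lambda(m_1-m_2)|^2}{|\Lambda(m_1+m_2)|^2}-1\Bigr)+O(g^{-3}).
 \label{Gc}
\end{align}
For real $\omega$ one has $|\Lambda(i\omega)|=|\ell(\omega)|$,
$\mathrm{Im}\,\psi(-i\omega)=\gamma(\omega)$ and
$-\mathrm{Re}\,\psi'(-i\omega)=\gamma'(\omega)$. In Eq.~(\ref{rho}), the four
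terms of Eq.~(\ref{Gc}) therefore become the four terms of Eq.~(\ref{aa2}).
Also $\rho_1=1-\cD(z)\cos2z/(2z)+O(g^{-2})$. This proves Eqs.~(\ref{aa1}) and
(\ref{aa2}) at fixed $z/g$ and $z_j/g$.

\subsection{Uniformity of the errors}

All four formulas have now been derived. To finish the proof we show that the
two domains are Taylor expansions of the same smooth amplitudes. We need one
more estimate. If flavor 1 is light and flavor 2 is heavy, Lemma 3(a) says that
the leading term of $Z_c$ vanishes. As above, $\partial_{y_2}$ gives a further
$1/g$, so $\rho_2=O(g^{-2})$.

Differentiate Eq.~(\ref{mix}), before unfolding, and use
$K_0(-iz)-K_0(iz)=i\pi J_0(z)$. Terms in which $V(y)$ is differentiated cancel
in the sum over signs, leaving
\begin{equation}
 \rho_1=\frac\pi2\cM[\lambda J_1(z\lambda)J_0(z\mu)],\qquad
 z_+^2z_-^2\bigl(\rho_2+\rho_1(z_1)\rho_1(z_2)\bigr)
 =\frac{\pi^2}4\cM\Bigl[\prod_j\lambda_jJ_1(z_j\lambda_j)J_0(z_j\mu_j)\Bigr].
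 \label{exact}
\end{equation}
Put $\tau=(\tau_0,\tau_1,\tau_2)=(1/z_1,z_1/z_2,z_2/g)$, which ranges over a
compact box. The quantities $1/z_j$, $z_j/g$ and $1/g$ are monomials in $\tau$.
Split each Bessel function into its two Hankel parts and apply Lemma 2. Up to
an arbitrarily high power of $1/g$, and also after differentiation,
\begin{equation}
 z_-^2\rho_2=\sum_{s\in\{0,\pm1\}^2}e^{2i(s_1z_1+s_2z_2)}\,b_s(\tau),
 \label{amp}
\end{equation}
where each $b_s$ is a smooth function on the closed box divided by a monomial.

The limits $\tau_0\to0$, $\tau_1\to0$ and $\tau_2\to0$ are the three cases
already treated: two, one and no heavy flavors. In each of them $z_-^2\rho_2$
stays bounded. Poles of different $b_s$ cannot cancel, for the following
reasons. For heavy flavors the frequencies are generically distinct. For a
light flavor, each coefficient of the expansion is a combination of $J_0^2$,
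$J_0J_1$ and $J_1^2$ with rational coefficients. If the combination vanishes,
so do these coefficients, as one sees at the zeros of $J_0$ and $J_1$. Then its
Hankel parts vanish separately. Hence every $b_s$ is smooth on the closed box.

Setting $\tau_0=0$ in $b_s$ now gives the AA formula with error $O(\tau_0)$ in
Eq.~(\ref{amp}). Expanding to second order in $\tau_2$ gives the KM formula
with error $O(\tau_2^3)$. This includes the term
$\beta^2\ddot K_{12}^2=O(z_2^2/g^4)$ that completes the square. So
Eqs.~(\ref{km2}) and (\ref{aa2}) hold for $|z_-|\ge1$.

Near the diagonal, $\rho_2+\rho_1\rho_1$ is locally integrable, being the
boundary value of a positive function harmonic in each variable. The smooth
function $z_-^2\rho_2$ thus vanishes to second order at $z_-=0$. By inspection,
so does $z_-^2$ times either formula. The errors in Eq.~(\ref{amp}) keep their
size under $\partial_{z_1}^2$, and Taylor's theorem covers $|z_-|\le1$.

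For the DoS the same argument gives
$z(\rho_1-1)=\sum_{s=0,\pm1}e^{2isz}b_s(1/z,z/g)$ with smooth $b_s$. Expansion
in $z/g$ yields Eq.~(\ref{km1}), and shows that there is no linear term.
Therefore
\[
 b_s(1/z,z/g)-b_s(1/z,0)=b_s(0,z/g)-b_s(0,0)+O(z/g^2),
\]
which is Eq.~(\ref{aa1}). The theorem is proved.\epf

\section{The critical exponent $\alpha=1$}
\label{crit}

\subsection{Explicit results}

Set $\alpha=1$ and let $n\to\infty$ in the main terms of the theorem. Then
$a=1/12$ and $\ell(\omega)=4g\sinh(\omega/4g)$. The addition formulas give
\[
 \gamma'=-\frac1{\ell^2},\qquad
 \gamma_++\gamma_-=\frac{\ell_1}{\ell_+\ell_-},\qquad
 \gamma_+-\gamma_-=-\frac{\ell_2}{\ell_+\ell_-},\qquad
 \ell_+^2-\ell_-^2=\ell_1\ell_2 .
\]
The main term of Eq.~(\ref{aa2}) thus equals
\begin{equation}
 -\Bigl(\frac{\sin z_-}{\ell_-}-\frac{\cos z_+}{\ell_+}\Bigr)^2 .
 \label{square}
\end{equation}

\subsection{Comparison with the generalized chiral random matrix model}

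GT compare their formulas with the correlation functions found in
Ref.~\cite{GV} for a small parameter $h$. After unfolding, and the substitution
$s=t+ht^2/2$ in their integrals, these read $K_h(z,z)$ and $-K_h^2(z_1,z_2)$,
where
\begin{equation}
 K_h(z_1,z_2)=\mathbb E[\kappa K(\kappa z_1,\kappa z_2)],\qquad
 \kappa=\frac{\sqrt{1+2hs}}{\mathbb E\sqrt{1+2hs}},\qquad
 \mathbb Ef=\int_{-1/2h}^\infty\frac{f(s)\,ds}{\cosh^22s}.
\end{equation}

\head{Corollary}
{\it For $h=1/(\pi g)$, the functions $K_h(z,z)$ and $-K_h^2$ satisfy
Eqs.~(\ref{km1})--(\ref{aa2}) in the same range of energies, with $a=1/12$ and
$\cD(z)=(z/2g)/\sinh(z/2g)$.}

\pf Up to exponentially small terms, $\mathbb E$ is a probability average
supported on $|\kappa-1|<1/2$. We have $\mathbb E\kappa=1$ and
$\kappa=1+hs+O(h^2(1+s^2))$. From
$\int_{\mathbb R}e^{i\omega s}\cosh^{-2}2s\,ds
=(\pi\omega/4)/\sinh(\pi\omega/4)$ it follows that
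\[
 \mathbb E(\kappa-1)^2=\frac a{4g^2}+O(g^{-3}),\qquad
 \mathbb E\frac{e^{i\kappa\omega}}\omega
 =\frac{e^{i\omega}}{\ell(\omega)}+O(g^{-2}).
\]
The first relation and Taylor's theorem, with
$\partial_\kappa^3K_{12}=O(z_2^2)$, give the KM formulas. For the AA formulas,
apply the second relation to
\[
 K_{12}=\frac{\sin\kappa z_-}{z_-}-\frac{\cos\kappa z_+}{z_+}
 +O\Bigl(\frac1{z_1(1+|z_-|)}\Bigr),\qquad
 \kappa\rho_1^{(0)}(\kappa z)=\kappa-\frac{\cos2\kappa z}{2z}+r(\kappa).
\]
Both follow from Eq.~(\ref{K}) and the Hankel expansion, and $r''=O(1)$, so
that $\mathbb Er(\kappa)=r(1)+O(g^{-2})$. The results are Eqs.~(\ref{square})
and (\ref{aa1}).\epf

GT also proposed extending the $\alpha=1$ expressions to other exponents. For
the DoS they suggested $\rho_1^{(0)}+\frac\pi2J_0J_1(\cD-1)$. In the setting of
the theorem this is correct up to $O(g^{-2})$. Indeed it differs from
Eq.~(\ref{aa1}) by that amount, since $J_0J_1=-\cos2z/(\pi z)+O(z^{-2})$ and
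$\cD-1=O(z^2/g^2)$.

Their tentative TLCF, on the other hand, has the oscillating part of
Eq.~(\ref{square}). It can agree with Eq.~(\ref{aa2}) only if
$\ell(\omega)^2-\ell(\omega')^2=\ell(\omega+\omega')\ell(\omega-\omega')$.
Applying $\partial_\omega\partial_{\omega'}$ shows that $\ell''/\ell$ must then
be constant, so that the zeros of $\ell$ are equally spaced. Among the infinite
products with $3/4<\alpha\le3/2$, this happens only for $\alpha=1$.

\section{Conclusion}

For the chiral $\sigma$ model on a fixed finite ring, the DoS and the TLCF of
Ref.~\cite{GT} follow from the Bessel representation (\ref{mix}) and a Gaussian
expansion at positive masses. The KM formulas describe a random dilation of the
ergodic spectrum, and the AA formulas come from a cross ratio. At $\alpha=1$
the comparison with the generalized chiral random matrix model reduces to the
variance and the Fourier transform of $\cosh^{-2}2s$. Estimates uniform in the
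number of sites, and the corresponding statements for the one-orbital matrix,
are not proved here.

\end{document}
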